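# Determination of immobile indices from inexact data in convex SIP problems with polyhedral index sets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Immobile indices and their immobility orders describe how the Slater condition fails in a convex Semi-Infinite Programming (SIP) problem. For bounded polyhedral index sets, the algorithm DIIPS of Kostyukova and Tchemisova finds them if the orders are at most one, the data are exact, and a feasible solution with finitely many active indices is given. We remove these three requirements for smooth convex problems of *finite type*, which include all feasible analytic problems with finitely many immobile indices. Suppose that the constraint function and its derivatives are known with errors of order $\delta$, where $\delta$ is below a threshold depending on the problem. Then a finite algorithm returns the exact number of immobile indices, their exact orders along the extremal rays, and their positions with the optimal error $O(\delta)$. For affine constraints with orders at most one, a second algorithm needs only first derivatives and admits explicit bounds in terms of a condition number. Examples show that the form of its error bound is sharp, and that no method can treat all smooth convex problems.

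**KEYWORDS**

Semi-Infinite Programming (SIP), immobile index, immobility order, inexact data, error bound, deflation.

**AMS CLASSIFICATION**

90C25, 90C31, 90C34

## 1. Introduction

In Semi-Infinite Programming (SIP), finitely many variables are subject to an infinite family of constraints. When a convex SIP problem violates the Slater condition, some constraints are active at every feasible solution. Their indices are called *immobile*. Together with their *immobility orders*, they yield optimality criteria that need no constraint qualification (see Kostyukova and Tchemisova (2014)). To use such criteria, one must first compute these objects.

An algorithm for one-dimensional index sets was given by Kostyukova et al. (2008). Polyhedral index sets were treated by Kulahina (2014) and by Kostyukova and Tchemisova (2020), and copositive problems by Kostyukova and Tchemisova (2022). The main result of Kostyukova and Tchemisova (2020) is that their algorithm DIIPS finds the immobile indices, and their orders along the extremal rays, in finitely many iterations. It assumes that all orders are at most one, and it starts from a known feasible solution with a known finite active set.

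These algorithms work with exact data and test exact equalities. This is a serious restriction, because an arbitrarily small perturbation can remove all immobile indices or make the problem infeasible. The same difficulty arises in facial reduction (Borwein and Wolkowicz (1981)). For semidefinite systems of singularity degree $d$, a constraint violation $\delta$ guarantees only an error of order $\delta^{2^{-d}}$ (Sturm (2000); see Pataki (2026) for computations). For such systems, Cheung et al. (2013) proposed a backward stable preprocessing. Kolmogorov et al. (2024) convert a sufficiently accurate approximation of a maximum-rank solution into a polynomial system with an isolated solution, which is not guaranteed to be nonsingular. We know of no earlier guarantee for the recovery of immobile indices of SIP problems from inexact data.

In this paper, we prove two such guarantees for bounded polyhedral index sets. Neither requires a known feasible solution.

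- Theorem 3.2 concerns smooth convex problems of finite type, with arbitrary finite immobility orders. For all sufficiently small noise levels $\delta$, the number of immobile indices and their orders along the extremal rays are found exactly, and the indices themselves with error $O(\delta)$. The key fact is that the immobile indices, together with a relative interior point of the feasible set, form a *nonsingular* solution of a polynomial system in the derivatives of the constraint function (Theorem 3.1).
- Theorem 4.2 concerns affine constraints with $C^3$ coefficients and orders at most one. It gives the error $\kappa^{pd}\delta$ whenever $\delta\le\kappa^{-p(d+1)}$. Here $\kappa$ is a condition number, $d$ is the number of reduction steps, and $p$ is an absolute constant.

Several tools are borrowed. Identification by slowly vanishing tolerances follows Facchinei et al. (1998). Fixing coordinates to isolate a feasible solution appears in Kolmogorov et al. (2024). The last step in the proof of Theorem 3.1 adapts the desingularization argument of Wilkie (1996), which is related to deflation (Leykin et al. (2006)). Section 4 uses central points of polytopes (Belloni and Freund (2008)) and the analysis of the Levenberg–Marquardt method under an error bound (Yamashita and Fukushima (2001)).

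## 2. Immobile indices and immobility orders in SIP problems of finite type

We study the problem

$$(P):\quad \min_{x\in\mathbb R^n}c(x)\quad\text{s.t.}\quad f(x,t)\le0\ \ \forall t\in T=\{t\in\mathbb R^s: h_i^Tt\le\Delta h_i,\ i\in K\}.$$

Here $K$ is finite, $|h_i|=1$ in the Euclidean norm, and $T$ is bounded. Passing to its affine hull, we assume that $T$ has interior points. The function $f$ is convex in $x$ for $t\in T$. Unless stated otherwise, it is $C^\infty$ on $\mathbb R^n\times U$ for an open set $U\supset T$. The objective plays no role below. The set $T$ is known exactly.

Let $X$ be the feasible set, with affine hull $\operatorname{aff}X$ and relative interior $\operatorname{ri}X$. For $t\in T$, put

$$K_a(t)=\{i: h_i^Tt=\Delta h_i\},\qquad L(t)=\{l: h_i^Tl\le0,\ i\in K_a(t)\},$$

$$\Pi(t)=\{\tau: h_i^T\tau=\Delta h_i,\ i\in K_a(t)\}.$$

Let the columns of $D(t)$ be an orthonormal basis of $\Pi(t)-t$. Let $\mathcal G(t)$ be a finite set of unit vectors that generates the cone $L(t)$ and contains these columns with both signs. We choose $D(t)$ and $\mathcal G(t)$ to depend only on $K_a(t)$. For example, $\mathcal G(t)$ may consist of normalized extremal rays.

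**Definition 2.1** (Kostyukova and Tchemisova (2020)). An index $t\in T$ is *immobile* if $f(x,t)=0$ for all $x\in X$. The set of these indices is denoted by $T^*$. For $t\in T^*$ and $l\in L(t)\setminus\{0\}$, the *immobility order* $q(t,l)$ is one less than the smallest order, over $x\in X$, of the zero of $\alpha\mapsto f(x,t+\alpha l)$ at $\alpha=0$.

**Lemma 2.2.** *Let $x^*\in\operatorname{ri}X$. For every $x\in X$ there is $\theta>0$ such that*

$$f(x^*,t)\le\theta f(x,t)\le0\quad\forall t\in T.\tag{1}$$

*Hence $T^*$ is the zero set of $f(x^*,\cdot)$ in $T$, and $q(t,l)+1$ is the order of the zero of $\alpha\mapsto f(x^*,t+\alpha l)$.*

*Proof.* Write $x^*=\theta x+(1-\theta)x'$ with $x'\in X$ and $0<\theta<1$, and use convexity. ∎

Let $\varrho(t)=\operatorname{dist}(t,T^*)$, with $\varrho\equiv1$ if $T^*=\emptyset$. Let $v(x)=\max\{0,\max_{t\in T}f(x,t)\}$.

**Definition 2.3.** Problem (P) is of *finite type* if $T^*$ is finite and there are $\bar x\in X$ and positive integers $r,C$ such that

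$$\varrho(t)^r\le-Cf(\bar x,t)\quad\text{for }t\in T,\tag{2}$$

$$\operatorname{dist}(x,\operatorname{aff}X)^r\le Cv(x)\quad\text{for }|x-\bar x|\le1.\tag{3}$$

By (1), inequality (2) then holds at every point of $\operatorname{ri}X$, with another $C$. Contracting towards $\bar x$ and using the convexity of $v$, we see that (3) holds on every bounded set, again with another $C$. The exponent in either inequality may be increased at the cost of changing $C$.

We use two classical results.

- **(TS)** Let $\mathbb F$ be a subfield of $\mathbb R$. A set defined by a first-order formula in polynomial inequalities over $\mathbb F$ is a finite union of sets given by polynomial equations and strict inequalities over $\mathbb F$ (Tarski–Seidenberg; see Bochnak et al. (1998)).
- **(Ł)** Let $\varphi,\psi$ be continuous subanalytic (for example, semialgebraic) functions on a compact subanalytic set. If $\psi$ vanishes wherever $\varphi$ does, then $|\psi|^\ell\le C|\varphi|$ for some $\ell,C>0$ (Łojasiewicz; see Bierstone and Milman (1988), Theorem 6.4).

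**Proposition 2.4.** *Let $X\ne\emptyset$.*

1. *If $f$ is analytic and $T^*$ is finite, then (P) is of finite type.*
2. *If all immobility orders are at most one, then $T^*$ is finite and (2) holds with $r=2$. Here it suffices that $f$ be $C^2$ in $t$.*
3. *If $f$ is a polynomial in $x$ with coefficients smooth in $t$, $T^*$ is finite, and (2) holds, then (P) is of finite type.*

*Proof.* Fix $x^*\in\operatorname{ri}X$.

(1) Apply (Ł) to the pairs $f(x^*,\cdot),\varrho$ and $v,\operatorname{dist}(\cdot,\operatorname{aff}X)$.

(2) This is essentially contained in Kostyukova and Tchemisova (2020); we give a direct proof. Suppose that $t_i=\bar t+\alpha_il_i\in T$, where $\bar t\in T^*$, $\alpha_i\downarrow0$, $|l_i|=1$, $l_i\to l$, and $f(x^*,t_i)=o(\alpha_i^2)$. Since $\nabla_tf(x^*,\bar t)^Tl_i\le0$, Taylor's formula gives

$$\nabla_tf(x^*,\bar t)^Tl=0,\qquad l^T\nabla_t^2f(x^*,\bar t)l\ge0.$$

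As $\bar t+\alpha l\in T$ for small $\alpha>0$, the last inequality is an equality. By Lemma 2.2, this contradicts $q(\bar t,l)\le1$. Thus $-f(x^*,\cdot)$ grows at least quadratically near each of its zeros, and compactness completes the argument.

(3) If $T^*=\emptyset$, then $\operatorname{aff}X=\mathbb R^n$. Otherwise, let $p_j(x,t)$ be the Taylor polynomial of degree $r-1$ of $f(x,\cdot)$ at $t_j\in T^*$. Choose $C_0$ such that $|f-p_j|\le C_0|t-t_j|^r$ for $|x-\bar x|\le1$ and $t\in T$. On this ball, the function

$$v_1(x)=\max\Big\{0,\ \max_j\max_{t\in T}\big(p_j(x,t)-C_0|t-t_j|^r\big)\Big\}$$

is continuous and semialgebraic, and $v_1\le v$. If $v_1(x)=0$, then $f(x,t)\le2C_0\varrho(t)^r$ on $T$. By (2) and convexity, $\bar x+\lambda(x-\bar x)\in X$ for small $\lambda>0$, so $x\in\operatorname{aff}X$. Now (Ł) gives (3). ∎

We need some terminology for the algorithms. An *$\varepsilon$-net* of a compact set is a finite subset that comes within $\varepsilon$ of each of its points. A set is *$\varepsilon$-separated* if its mutual distances exceed $\varepsilon$. To *round $\tau$ with tolerance $\varepsilon$* means to project it onto

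$$\{t: h_i^Tt=\Delta h_i\ \text{ for all } i \text{ with } \Delta h_i-h_i^T\tau\le\varepsilon\}.$$

Suppose that $t\in T$, $|\tau-t|\le\varepsilon$, and $\Delta h_i-h_i^Tt>2\varepsilon$ for $i\notin K_a(t)$. Then this affine set is $\Pi(t)$. The rounded point therefore lies in $T$, has the active set $K_a(t)$, and is no farther from $t$ than $\tau$.

## 3. Determination of immobile indices of arbitrary finite orders

Throughout this section, (P) is of finite type and $T^*=\{t_1,\dots,t_m\}$.

### 3.1. Immobile indices as a nonsingular solution

A *slice* is a set $E=\{x: x_i=b_i,\ i\in I\}$ with $I\subset\{1,\dots,n\}$ and rational $b_i$. It is a *section* if it meets $\operatorname{aff}X$ in exactly one point $x^\circ$, and $x^\circ\in\operatorname{ri}X$.

Sections exist. Indeed, choose $I$ so that $x\mapsto(x_i)_{i\in I}$ is a bijection from $\operatorname{aff}X$ onto $\mathbb R^I$, and take a rational point in the open image of $\operatorname{ri}X$.

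On a section, $|x-x^\circ|$ is bounded by a multiple of $\operatorname{dist}(x,\operatorname{aff}X)$. Hence, with $E_0=E-x^\circ$ and a suitable integer $C$,

$$\varrho(t)^r\le-Cf(x^\circ,t)\quad(t\in T),\qquad|\xi|^r\le Cv(x^\circ+\xi)\quad(\xi\in E_0,\ |\xi|\le1).\tag{4}$$

Let $\mathbb F$ be the countable field generated by the components of the vectors $h_i$. Put

$$\Omega=E\times\Pi(t_1)\times\dots\times\Pi(t_m),\qquad\nu=\dim\Omega,\qquad w^\circ=(x^\circ,t_1,\dots,t_m).$$

We use affine coordinates $u_1,\dots,u_\nu$ on $\Omega$ whose basis vectors have entries in $\mathbb F$.

A *differential polynomial* is a polynomial over $\mathbb F$ in finitely many of the quantities $\partial^\alpha f(x,\tau_j)$, $j=1,\dots,m$. Here $\partial^\alpha$ is any partial derivative in $(x,t)$, including that of order zero. We regard it as a function of $w=(x,\tau_1,\dots,\tau_m)\in\Omega$ near $w^\circ$. Differential polynomials form a countable ring that is closed under each $\partial/\partial u_i$.

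**Theorem 3.1.** *Let (P) be of finite type and let $E$ be a section. There is a $\nu$-tuple $\Phi$ of differential polynomials such that $\Phi(w^\circ)=0$ and the Jacobian $\Phi'(w^\circ)$ is nonsingular.*

*Proof.* If $m=0$, then $X$ has interior points and $\nu=0$. So assume $m\ge1$.

*Step 1: a semialgebraic property of the Taylor polynomials.* For $w\in\Omega$ near $w^\circ$, let $p(w)=(p_1,\dots,p_m)$, where $p_j(\xi,\omega)$ is the Taylor polynomial of degree $r$ of $f(x+\xi,\tau_j+\omega)$ at $(0,0)$. Its coefficients are differential polynomials.

Choose an integer $C_0$ and a rational $\sigma_1\in(0,1)$ with $2C_0C\sigma_1\le1$ such that, whenever $|w-w^\circ|,|\xi|,|\omega|\le\sigma_1$ and $\omega\in L(t_j)$, we have $\tau_j+\omega\in T$, $\varrho(t_j+\omega)=|\omega|$, and

$$|f(x+\xi,\tau_j+\omega)-p_j(\xi,\omega)|\le C_0\big(|\xi|^{r+1}+|\omega|^{r+1}\big).\tag{5}$$

Then choose a rational $\sigma\in(0,\sigma_1]$ such that $2^{r+1}CC_0\sigma\le1$ and $f(x^\circ+\xi,t)<0$ for all $|\xi|\le\sigma$ and $t\in T$ with $\varrho(t)\ge\sigma_1$.

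For an arbitrary tuple $p$ of polynomials of degree at most $r$, consider the inequalities

$$p_j(\xi,\omega)\le\beta+C_0\big(|\xi|^{r+1}+|\omega|^{r+1}\big)\quad\text{for all } j \text{ and all }\omega\in L(t_j),\ |\omega|\le\sigma_1.\tag{6}$$

Let $\Sigma$ consist of the tuples with the following two properties:

- $p_j(0,0)=0$ for all $j$;
- whenever $\xi\in E_0$, $|\xi|\le\sigma$ and $\beta\ge0$ satisfy (6), we have $|\xi|^r\le2^rC\beta$.

We claim that $p(w^\circ)\in\Sigma$. The first property is clear. Suppose that (6) holds for $p(w^\circ)$, and let $t=t_j+\omega\in T$ with $|\omega|\le\sigma_1$. By (5) and (4),

$$f(x^\circ+\xi,t)\le\beta+2C_0\big(|\xi|^{r+1}+|\omega|^{r+1}\big),\qquad f(x^\circ,t)\le-2C_0|\omega|^{r+1}.$$

Convexity gives $f(x^\circ+\xi/2,t)\le\beta/2+C_0|\xi|^{r+1}$. At all other $t\in T$, the left side is negative. Thus (4) yields

$$|\xi|^r\le2^{r-1}C\beta+2^rCC_0|\xi|^{r+1}\le2^{r-1}C\beta+\tfrac12|\xi|^r,$$

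which proves the claim.

*Step 2: a differential polynomial with a zero of finite order.* By (TS), $p(w^\circ)$ lies in a subset of $\Sigma$ defined by equations $P_i=0$ and strict inequalities over $\mathbb F$. Put $P=\sum P_i^2$. All zeros of $P$ near $p(w^\circ)$ belong to $\Sigma$. The function $\varphi(w)=P(p(w))$ is a differential polynomial, and $\varphi(w^\circ)=0$.

Let $w$ be close to $w^\circ$, let $p'$ be a zero of $P$ nearest to $p(w)$, and put $\Delta=|p'-p(w)|$. Then $p'\in\Sigma$. By (Ł), $\Delta^\ell=O(\varphi(w))$ for some fixed $\ell$.

Take $\xi=x^\circ-x$. Since $x^\circ$ is feasible, (5) shows that $p(w)$ satisfies (6) with $\beta=0$. Therefore $p'$ satisfies (6) with $\beta=O(\Delta)$, and so $|x-x^\circ|^r=O(\Delta)$. Moreover, $p_j'(0,0)=0$ gives $|f(x,\tau_j)|\le\Delta$. By (4),

$$|\tau_j-t_j|^r\le-Cf(x^\circ,\tau_j)=O(\Delta+|x-x^\circ|)=O(\Delta^{1/r}).$$

Altogether,

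$$|w-w^\circ|^{r^2\ell}=O(\varphi(w)).\tag{7}$$

*Step 3: a nonsingular system.* Let $\mathcal I$ be the set of differential polynomials vanishing at $w^\circ$. Choose $\Phi_1,\dots,\Phi_k\in\mathcal I$ with linearly independent gradients at $w^\circ$, with $k$ maximal.

Suppose that $k<\nu$. Add $\nu-k-1$ coordinate functions so that the gradients remain independent, and define

$$\mathcal D\psi=\det\frac{\partial(\Phi_1,\dots,\Phi_k,u_{i_1},\dots,u_{i_{\nu-k-1}},\psi)}{\partial(u_1,\dots,u_\nu)}.$$

Then $\mathcal D$ is a smooth vector field that is nonzero at $w^\circ$ and preserves the ring of differential polynomials. By maximality, the gradient at $w^\circ$ of any $\psi\in\mathcal I$ is a combination of those of $\Phi_1,\dots,\Phi_k$. Hence $\mathcal D\mathcal I\subset\mathcal I$, and $\mathcal D^i\varphi(w^\circ)=0$ for all $i$.

Thus $\varphi$ vanishes to infinite order along the integral curve of $\mathcal D$ through $w^\circ$. This contradicts (7), so $k=\nu$. ∎

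### 3.2. Algorithm RIID

Fix positive constants $\gamma_1,\gamma_2,\dots$. By *$\delta$-data* we mean any numbers $\tilde f_\alpha(x,t)$ such that, for every $k$,

$$|\tilde f_\alpha(x,t)-\partial^\alpha f(x,t)|\le\gamma_k\delta\quad\text{for }|\alpha|\le k,\ |x|\le k,\ t\in T.$$

The data need not be continuous, convex, or consistent with one another. A tilde over an expression means that it is evaluated from the data.

The algorithm RIID (*R*ecovery of *I*mmobile *I*ndices from inexact *D*ata) receives $T$ and $\delta\in(0,1)$, and it queries finitely many data. It does not know $r$, $C$, $m$ or the $\gamma_k$. All enumerations below are fixed independently of $\delta$, and each search examines at most $\lceil1/\delta\rceil$ items. If a search or another operation cannot be completed, the algorithm reports failure.

**Initializing.** Put $\eta=1/\ln(1/\delta)$ and $\eta_0=\exp(-1/\sqrt\eta)$. Take a $\delta$-net $\Gamma$ of $T$, and let $\tilde v(x)=\max\{0,\max_{t\in\Gamma}\tilde f(x,t)\}$.

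**Step 1.** Enumerate the pairs $(E,R)$, where $E$ is a slice and $R\ge2$ is an integer. Let $B_R=\{x:|x|\le R\}$. From $\delta$-nets of $B_R$ and of $E\cap B_R$, keep the points with $\tilde v\le\sqrt\delta$, obtaining sets $\tilde X$ and $\tilde X_E$. Accept the first pair for which $\operatorname{diam}\tilde X_E\le\eta$ and some $\hat x\in\tilde X_E$ satisfies

$$|\hat x|\le R-1,\qquad\tilde v\big(\hat x+R^{-2}(\hat x-x)\big)\le\eta\quad\forall x\in\tilde X.\tag{8}$$

**Step 2.** Choose a maximal $\eta$-separated subset of $\{t\in\Gamma:\tilde f(\hat x,t)\ge-\eta_0\}$. Round its points with tolerance $\eta$ to obtain points $\hat t_j$. Put $\hat w=(\hat x,(\hat t_j)_j)$ and $\Omega=E\times\prod_j\Pi(\hat t_j)$.

**Step 3.** For each $j$ and $l\in\mathcal G(\hat t_j)$, find the first $i\ge1$ for which the data value of the $i$-th derivative of $f(\hat x,\cdot)$ at $\hat t_j$ along $l$ exceeds $\eta$ in modulus. Report the order $i-1$.

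**Step 4.** If $\dim\Omega=0$, return $\hat w$. Otherwise, enumerate the tuples $\Phi$ of $\dim\Omega$ differential polynomials, and accept the first one with

$$|\tilde\Phi(\hat w)|\le\eta<|\det\tilde\Phi'(\hat w)|.\tag{9}$$

Starting from $\hat w$, perform $\lceil\log_2(1/\delta)\rceil$ steps $w\leftarrow w-\tilde\Phi'(\hat w)^{-1}\tilde\Phi(w)$ in the coordinates of $\Omega$, and return the result.

**Theorem 3.2.** *Let (P) be of finite type. There are $\delta_0,C_*>0$, depending on (P) and $(\gamma_k)$, with the following property. For every $\delta\le\delta_0$ and all $\delta$-data, RIID returns a point $x$ and exactly $m=|T^*|$ indices $\tau_j$ which, after renumbering, satisfy*

$$|\tau_j-t_j|\le C_*\delta,\qquad K_a(\tau_j)=K_a(t_j),\qquad\operatorname{dist}(x,X)\le C_*\delta.$$

*The reported orders equal $q(t_j,l)$ for all $j$ and all $l\in\mathcal G(t_j)$.*

By Proposition 2.4, the theorem applies to every feasible analytic problem with finite $T^*$, whatever its immobility orders. It also applies to every feasible smooth problem that is polynomial in $x$ and has orders at most one.

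### 3.3. Justification of the algorithm RIID

*Proof of Theorem 3.2.* All estimates are uniform over the admissible data. On bounded sets, $\tilde v=v+O(\delta)$. For every $\epsilon>0$, we have $\delta^\epsilon=o(\eta_0)$ and $\eta_0^\epsilon=o(\eta)$ as $\delta\to0$.

*Some fixed pair passes Step 1.* Let $E$ be a section with point $x^\circ$. Take $R>|x^\circ|+1$ so large that $X$ contains all points of $\operatorname{aff}X$ within $2/R$ of $x^\circ$.

For small $\delta$, the net point of $E\cap B_R$ nearest to $x^\circ$ belongs to $\tilde X_E$. By (3), the points of $\tilde X$ are within $O(\delta^{1/(2r)})$ of $\operatorname{aff}X$, and those of $\tilde X_E$ are within $O(\delta^{1/(2r)})$ of $x^\circ$. If $x'$ is the projection of $x\in\tilde X$ onto $\operatorname{aff}X$, then $x^\circ+R^{-2}(x^\circ-x')\in X$. The test point in (8) is within $O(\delta^{1/(2r)})=o(\eta)$ of this feasible point. Hence $(E,R)$ passes for all small $\delta$.

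*Pairs whose slice is not a section eventually fail.* Suppose that a fixed pair passes along a sequence $\delta\to0$. On a subsequence, $\hat x\to x^\circ\in E\cap X$, with $|x^\circ|\le R-1$.

Every point of $X\cap B_R$ is a limit of points of $\tilde X$, and every point of $E\cap X\cap B_R$ is a limit of points of $\tilde X_E$. Therefore $E\cap X\cap B_R=\{x^\circ\}$, and

$$x^\circ+R^{-2}(x^\circ-x)\in X\quad\forall x\in X\cap B_R.$$

Taking $x\in\operatorname{ri}X$ near $x^\circ$ shows that $x^\circ\in\operatorname{ri}X$. It follows that $E\cap\operatorname{aff}X=\{x^\circ\}$, so $E$ is a section.

Consequently, for small $\delta$ the accepted slice belongs to a fixed finite set of sections. It suffices to treat one of them. For its point $x^\circ$, we have $|\hat x-x^\circ|=O(\delta^{1/(2r)})$.

*Steps 2 and 3.* We have $\tilde f(\hat x,t)=f(x^\circ,t)+o(\eta_0)$ on $T$. Thus the set examined in Step 2 contains a point within $\delta$ of each $t_j$. By (4), all its points satisfy $\varrho(t)=O(\eta_0^{1/r})=o(\eta)$. In particular, it is empty if $m=0$.

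Step 2 therefore selects exactly one point near each $t_j$, and rounding finds $\Pi(t_j)$. Fix one of the finitely many possible numberings. Then $|\hat w-w^\circ|=o(\eta)$.

It follows that the data value at $\hat w$ of any fixed polynomial in the derivatives of $f$ differs by $o(\eta)$ from its exact value at $w^\circ$. For small $\delta$, comparison with $\eta$ thus decides correctly whether this exact value is zero. By Lemma 2.2 and (4), the first nonzero derivative of $f(x^\circ,\cdot)$ at $t_j$ along $l$ has order $q(t_j,l)+1\le r$. Hence Step 3 is correct.

*Step 4.* If $\nu=0$, then $\hat w=w^\circ$. Otherwise, for small $\delta$, a fixed tuple $\Phi$ satisfies (9) if and only if $w^\circ$ is a nonsingular zero of $\Phi$. Such tuples exist by Theorem 3.1, so the first of them is accepted for all small $\delta$. For this tuple, $\tilde\Phi'(\hat w)\to\Phi'(w^\circ)$. In the coordinate norm and on a fixed neighborhood of $w^\circ$, each step therefore satisfies

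$$|w^+-w^\circ|\le\tfrac12|w-w^\circ|+O(\delta).$$

The iterates stay in this neighborhood and keep the same active sets. The last one is within $O(\delta)$ of $w^\circ$. ∎

### 3.4. Remarks

- **The order $\delta$ is optimal.** Take $f_\theta=-(t-\theta)^2$ on $T=[-1,1]$, with $|\theta|\le1/2$ and $\gamma_k=3$. Suppose that a method has error $o(\delta)$ for each $\theta$. Then, for some $k$, infinitely many $\theta$ have error below $\delta/2$ for all $\delta\le1/k$. Choose two of them with $\delta=|\theta-\theta'|\le1/k$. The exact data of $f_\theta$ are admissible for both problems, which is a contradiction.

- **The threshold must depend on the problem.** The functions $-t^2$ and $-t^2-\delta$ admit the same data, but have different numbers of immobile indices.

- **Values alone give the error $O(\delta^{1-\epsilon})$, for any fixed $\epsilon\in(0,1)$.** For $\alpha\ne0$, put $h=\delta^{\epsilon/|\alpha|}$. Interpolate the noisy values by a polynomial of degree $N$ at the nodes $(x+hx_i,(1-h)t+ht_i')$, where $(x_i,t_i')$ is a fixed unisolvent set in $\mathbb R^n\times T$. This gives $\partial^\alpha f(x,t)$ with error $O(\delta h^{-|\alpha|}+h^{N+1-|\alpha|})$. For large $N=N(\alpha,\epsilon)$, we obtain $\delta^{1-\epsilon}$-data, to which Theorem 3.2 applies.

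## 4. Explicit bounds for affine constraints with immobility orders at most one

The algorithm RIID uses exhaustive searches, and its proof gives no explicit constants. We now remove these drawbacks in the case for which DIIPS was justified in detail. Assume that $X\ne\emptyset$, that all immobility orders are at most one, and that

$$f(x,t)=-a(t)^T(1,x),\qquad a\in C^3(U,\mathbb R^{n+1}).\tag{10}$$

Write $g(z,t)=a(t)^Tz$, and let $a'$ be the Jacobian of $a$. The data are now only $\tilde a$ and $\tilde a'$, with

$$|\tilde a(t)-a(t)|\le\delta,\qquad\|\tilde a'(t)-a'(t)\|\le\delta\qquad(t\in T).\tag{11}$$

### 4.1. The depth and the condition number

Put $A_0=\emptyset$. Given $A_k\subset T^*$, let $\mathcal R_k$ be the family of vectors

$$a(t)\quad(t\in T^*),\qquad a'(t)l\quad(t\in A_k,\ l\in\mathcal G(t)).$$

Let $P_k=\{z: b^Tz\ge0\ \forall b\in\mathcal R_k\}$. This cone contains $(1,x)$ for every $x\in X$. Call $b\in\mathcal R_k$ *null at stage $k$* if $b^Tz=0$ on $P_k$, and put

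$$A_{k+1}=\{t\in T^*: a(t)\text{ is null at stage }k\}.$$

By induction, the sets $A_k$ increase. The *depth* $d\le|T^*|$ is the first $k$ with $A_{k+1}=A_k$.

By Proposition 2.4, there is $x^*\in X$ such that, for large $\kappa$, the vector $z^*=(1,x^*)/(2|(1,x^*)|)$ satisfies

$$g(z^*,t)\ge\varrho(t)^2/\kappa\quad(t\in T).\tag{12}$$

**Lemma 4.1.** *We have $A_d=T^*$. Let $t\in T^*$ and $l\in L(t)\setminus\{0\}$. Then $q(t,l)=1$ if $l$ is a nonnegative combination of those $l'\in\mathcal G(t)$ for which $a'(t)l'$ is null at stage $d$. Otherwise, $q(t,l)=0$.*

*Proof.* Choose $u\in P_d$ with $b^Tu>0$ for all non-null $b\in\mathcal R_d$. Then $g(u,t)\ge-C\varrho(t)^2$ on $T$ for some $C$. This follows from Taylor's formula near $A_d$, from positivity near $T^*\setminus A_d$, and from compactness elsewhere.

By (12), for small $\lambda>0$ the vector $z^*+\lambda u$ is a positive multiple of $(1,x)$ with $x\in X$. Thus $b^T(1,x)>0$ for all non-null $b$. Hence all $a(t)$, $t\in T^*$, are null. Also, the derivative of $f(x,\cdot)$ at $t$ is nonzero along any nonnegative combination that involves a non-null generator. Along combinations of null generators, the derivative vanishes for every feasible solution. ∎

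A *condition number* of (P) is any $\kappa\ge2$ for which (12) holds and the following conditions are met:

- $n+1$, $s$, $|\mathcal R_d|$, $\operatorname{diam}T$, and the norms on $T$ of $a$ and of its first three derivatives are at most $\kappa$;
- distinct immobile indices are at least $1/\kappa$ apart, and $\Delta h_i-h_i^Tt\ge1/\kappa$ for $t\in T^*$ and $i\notin K_a(t)$;
- every matrix whose rows are linearly independent members of $\mathcal R_d$ has smallest singular value at least $1/\kappa$.

Every problem considered in this section has a finite condition number.

### 4.2. Algorithm RIID-L

As before, the algorithm reports failure if an operation is undefined.

**Initializing.** Put $\mu=\delta^{1/4}$ and $\hat A_0=\emptyset$. Take a $\mu^3$-net $\Gamma$ of $T$.

**General iteration** ($k=0,1,\dots$).

**Step 1.** Let $\tilde{\mathcal R}$ consist of the vectors $\tilde a(t)$, $t\in\Gamma$, and $\tilde a'(t)l$, $t\in\hat A_k$, $l\in\mathcal G(t)$. Put

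$$Z=\{z:\|z\|_\infty\le1,\ b^Tz+\mu^3\ge0\ \ \forall b\in\tilde{\mathcal R}\}.$$

By linear programming, find $\hat z\in Z$ such that

$$b^T\hat z+\mu^3\ge\frac1{n+2}\max_{z\in Z}(b^Tz+\mu^3)\quad\forall b\in\tilde{\mathcal R}.\tag{13}$$

Such a point exists by Helly's theorem, since any $n+2$ of these inequalities hold at the mean of the corresponding maximizers. Call $b$ *marked* if $b^T\hat z\le\mu^2$.

**Step 2.** Consider the points $t\in\Gamma$ for which $\tilde a(t)$ is marked and $\operatorname{dist}(t,\hat A_k)>\sqrt\mu$. If there are none, stop and return $\hat A_k$ together with the marked vectors $\tilde a'(t)l$. Otherwise, choose a maximal $\sqrt\mu$-separated subset of these points. Round its elements with tolerance $\sqrt\mu$ to obtain $\tau^0=(\tau_j^0)$.

**Step 3.** For $\tau=(\tau_j)\in\prod_j\Pi(\tau_j^0)$, let $\tilde M(\tau)$ have the following rows:

- the vectors $\tilde a(t)$, $t\in\hat A_k$;
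- the marked vectors $\tilde a'(t)l$;
- the vectors $\tilde a(\tau_j)$.

Let $\tilde G(\tau)$ have the row blocks $(\tilde a'(\tau_j)D(\tau_j^0))^T$, and put

$$\tilde F(z,\tau,y)=\big(\tilde M(\tau)z,\ \tilde G(\tau)z,\ \tilde M(\tau)^Ty\big).$$

Let $y^0$ minimize $|\tilde M(\tau^0)^Ty|^2+\mu^2|y|^2$ over the vectors with all components at least one. Let $J$ be the forward-difference Jacobian of $\tilde F$ at $w^0=(\hat z,\tau^0,y^0)$, with step $\mu$ in orthonormal coordinates. Compute

$$w^{i+1}=w^i-(J^TJ+\mu^2I)^{-1}J^T\tilde F(w^i),\qquad i=0,1,2.\tag{14}$$

Add the $\tau$-components of $w^3$ to $\hat A_k$ to obtain $\hat A_{k+1}$.

The algorithm uses neither $\kappa$ nor $d$.

**Theorem 4.2.** *There is an absolute constant $p$ with the following property. Let (P) be feasible, of the form (10), with immobility orders at most one, depth $d$ and condition number $\kappa$. Suppose that (11) holds with $\delta\le\kappa^{-p(d+1)}$. Then RIID-L stops at $k=d$, and there is a bijection $t\mapsto\hat t$ from $T^*$ onto $\hat A_d$ such that*

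$$|\hat t-t|\le\kappa^{pd}\delta,\qquad K_a(\hat t)=K_a(t).$$

*For every $l\in L(t)\setminus\{0\}$, we have $q(t,l)=1$ if $l$ is a nonnegative combination of generators $l'$ with $\tilde a'(\hat t)l'$ marked, and $q(t,l)=0$ otherwise.*

### 4.3. Justification of the algorithm RIID-L

In this subsection, $O(\cdot)$ hides a factor bounded by an absolute power of $\kappa$. The letter $c$ denotes positive quantities with $1/c=O(1)$. Fix $k\le d$, and let $M$ be the matrix whose rows are the vectors that are null at stage $k$.

**Lemma 4.3.**

1. *For a consistent system of linear equations and inequalities with rows from $\mathcal R_d$, the distance to the solution set is at most $\kappa$ times the norm of the violation. The same holds for the system $M^Ty=0$.*
2. *There is $u\in P_k$ with $|u|\le1/2$ and $b^Tu\ge c$ for all non-null $b\in\mathcal R_k$.*
3. *There is $\bar y$ with $M^T\bar y=0$, $|\bar y|=O(1)$, and all components at least one.*

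*Proof.* (1) This is the bound of Hoffman (1952). Treat each equation as two inequalities, and let $\bar z$ be the projection of $z$ onto the solution set. Then $z-\bar z=\sum\lambda_ib_i$, where $\lambda_i\ge0$ and the $b_i$ are independent outward normals of constraints active at $\bar z$. Hence $|\lambda|\le\kappa|z-\bar z|$, and taking the scalar product with $z-\bar z$ proves the bound. Applied to $Mz=0$, it shows that the nonzero singular values of $M$, and hence of $M^T$, are at least $1/\kappa$.

(2) The system $b^Tu\ge0$ for null $b$ and $b^Tu\ge1$ for non-null $b$ is consistent. Apply part 1 at the origin and rescale.

(3) The negative of the sum of the null vectors is orthogonal to $P_k$. By the theorems of Farkas and Carathéodory, it is a nonnegative combination of independent members of $\mathcal R_k$. The coefficients are $O(1)$. Multiplication by $u$ shows that only null vectors occur. ∎

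Our induction hypothesis is that $\hat A_k$ is in bijection with $A_k$, with equal active sets and errors at most $e$, where

$$\delta\le e\le\kappa^{-p_0}\mu^3.\tag{15}$$

Here $p_0$ is a sufficiently large absolute constant. In particular, $\mu\le\kappa^{-p_0}$. The implied constants below do not depend on $p_0$.

**Lemma 4.4.** *Under this hypothesis, the marked derivative vectors correspond exactly to the null derivative vectors. Step 2 finds one point $\tau_j^0$ for each $t_j\in A_{k+1}\setminus A_k$, and no others. Moreover, $K_a(\tau_j^0)=K_a(t_j)$, $|\tau_j^0-t_j|=O(\mu)$, and*

$$M\hat z=O(\mu^3),\qquad g(\hat z,t)\ge c\varrho(t)^2-O(\mu^3)\quad(t\in T).\tag{16}$$

*Proof.* Each member of $\mathcal R_k$ is within $O(\mu^3)$ of a member of $\tilde{\mathcal R}$. By Lemma 4.3, $\operatorname{dist}(\hat z,P_k)=O(\mu^3)$, so $M\hat z=O(\mu^3)$. Hence the approximations of all null vectors are marked.

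For the converse, put $\lambda=(\mu/\kappa)^{3/2}$ and $z^+=z^*+\lambda u$. For $t\in T$, let $t^*$ be a nearest immobile index. (If $T^*=\emptyset$, take $u=0$ and omit the terms with $t^*$.) By (12),

$$g(z^+,t)\ge\frac{\varrho(t)^2}{\kappa}+\lambda g(u,t^*)-\kappa\lambda\varrho(t)\ge\frac{\varrho(t)^2}{2\kappa}+\lambda g(u,t^*)-\frac{\mu^3}2.$$

For a derivative vector $b\in\mathcal R_k$ and its approximation $\tilde b$, (15) gives $\tilde b^Tz^++\mu^3\ge\lambda b^Tu$. Thus $z^+\in Z$, and (13) yields

$$(n+2)\big(\tilde a(t)^T\hat z+\mu^3\big)\ge\frac{\varrho(t)^2}{2\kappa}+\lambda g(u,t^*)\quad(t\in\Gamma),\tag{17}$$

$$(n+2)\big(\tilde b^T\hat z+\mu^3\big)\ge\lambda b^Tu.$$

For non-null $b$, we have $\lambda b^Tu\ge c\mu^{3/2}>2(n+2)\mu^2$. Hence the approximations of non-null derivative vectors are unmarked. Likewise, if $\tilde a(t)$ is marked, then $t^*\in A_{k+1}$ and $\varrho(t)=O(\mu)$. In particular, nothing is marked if $T^*=\emptyset$.

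The marked net points therefore form one cluster of radius $O(\mu)$ around each index of $A_{k+1}$. For large $p_0$, this radius is below $\sqrt\mu/4$, and $\sqrt\mu<1/(4\kappa)$. The assertions about Step 2 follow. Finally, (17) and Lipschitz continuity give the second part of (16). ∎

**Lemma 4.5.** *Under the same hypothesis, Step 3 determines the indices of $A_{k+1}\setminus A_k$ with error $O(e)$.*

*Proof.* Define $F$ in the same way as $\tilde F$, but with exact data and with $A_k$ in place of $\hat A_k$. Within distance $O(\mu)$ of $w^0$, we will have $|w|=O(1)$. There, $\tilde F=F+O(e)$, and $F'$ has Lipschitz constant $O(1)$.

Write $D_j=D(t_j)$, and let $G$ have the row blocks $(a'(t_j)D_j)^T$. Then $F$ vanishes on the affine space

$$W=\{(z,\tau,y): Mz=0,\ Gz=0,\ \tau=(t_j),\ M^Ty=0\}.$$

*The starting point.* Apply (16) at $t_j\pm\mu l$, where $l$ is a unit vector in the range of $D_j$. Taylor's formula gives

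$$\pm\mu\,\partial_lg(\hat z,t_j)+\tfrac12\mu^2\partial_l^2g(\hat z,t_j)\ge c\mu^2-O(\mu^3).$$

Therefore $G\hat z=O(\mu)$. Adding the two inequalities gives $H_j(\hat z)\succeq cI$, where $H_j(z)=D_j^T\nabla_t^2g(z,t_j)D_j$.

Comparison with $\bar y$ gives $|y^0|=O(1)$ and $M^Ty^0=O(\mu)$. By Lemma 4.3, $\operatorname{dist}(w^0,W)=O(\mu)$. Within distance $O(\mu)$ of $w^0$, we thus have $|w|=O(1)$ and $H_j(z)\succeq cI$, and all components of $y$ are at least $1/2$.

*An error bound.* Let $w$ be such a point, and let $\bar w$ be its projection onto $W$. Write $w-\bar w=(\zeta,(D_j\omega_j),\psi)$. Let $H=\operatorname{diag}(H_j)$ and $Y=\operatorname{diag}(y_jI)$, both evaluated at $\bar w$, where $y_j$ is the multiplier of the row $a(t_j)$. Then

$$F'(\bar w)(w-\bar w)=\big(M\zeta,\ G\zeta+H\omega,\ M^T\psi+G^TY\omega\big)=:(\pi_1,\pi_2,\pi_3)=\pi.$$

The vector $\zeta$ is orthogonal to $\ker M\cap\ker G$, and $\psi$ is orthogonal to $\ker M^T$. Lemma 4.3 therefore gives $|\zeta|+|\psi|=O(|\pi|+|\omega|)$. Multiplying the third component by $\zeta$ and using the first two, we get

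$$\omega^THY\omega=\pi_1^T\psi+\pi_2^TY\omega-\pi_3^T\zeta=O\big(|\pi|(|\pi|+|\omega|)\big).$$

Since $HY\succeq cI$, it follows that $|\omega|=O(|\pi|)$, and hence $|w-\bar w|=O(|\pi|)$. Now $\pi=F(w)+O(|w-\bar w|^2)$ and $|w-\bar w|=O(\mu)$. Thus

$$\operatorname{dist}(w,W)=O(|F(w)|).\tag{18}$$

*The three steps.* We have $\|J-F'(w^0)\|=O(\mu+e/\mu)=O(\mu)$. So, within distance $O(\mu)$ of $w^0$,

$$F(w')-F(w)=J(w'-w)+O(\mu|w'-w|).\tag{19}$$

Put $\rho_i=\operatorname{dist}(w^i,W)$. The step $\xi=w^{i+1}-w^i$ in (14) minimizes $|\tilde F(w^i)+J\xi|^2+\mu^2|\xi|^2$. Compare it with the step from $w^i$ to its projection onto $W$. By (19),

$$|\tilde F(w^i)+J\xi|+\mu|\xi|=O(\mu\rho_i+e).$$

Hence $|\xi|=O(\mu)$, and (19) and (18) give $\rho_{i+1}=O(\mu\rho_i+e)$. Starting from $\rho_0=O(\mu)$, we obtain $\rho_3=O(\mu^4+e)=O(e)$. ∎

*Proof of Theorem 4.2.* By Lemmas 4.4 and 4.5, an iteration with $k<d$ preserves the bijection and the active sets. It multiplies the error bound by at most $\kappa^{p_1}$, where $p_1$ is absolute. We may therefore take $e=\kappa^{p_1k}\delta$. With $p=4(p_0+p_1)$, condition (15) holds for all $k\le d$. By Lemma 4.4, the algorithm stops exactly at $k=d$. Lemma 4.1 gives the remaining assertions. ∎

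## 5. Examples

**Example 5.1** (exponential dependence on the depth is necessary). Let $\Lambda\ge d\ge2$, $T=[0,d+1]\times[-1,1]^2$, and $x=(x_1,x_1',\dots,x_d,x_d')$. For $0\le\beta\le\Lambda^{-2d}/8$, put

$$\beta_j=\Lambda^{j-1}\beta,\qquad U_j=x_j+\beta_j,\qquad V_j=x_j'+\beta_j,\qquad U_0=V_0=0.$$

Let $e_1,e_2,e_3$ be the coordinate vectors of $\mathbb R^3$. Put $Q(\tau)=|\tau|^2+\tau_3(\tau_1+\tau_2)$, so that $Q(\tau)\ge|\tau|^2/4$, and define

$$\varphi_j(x,\tau)=Q(\tau-\beta_je_3)+\tau_1U_j+\tau_2V_j+U_{j-1}+(2\Lambda\tau_3-1)V_{j-1}.$$

Fix a smooth function $0\le\chi\le1$ that equals $1$ for $|\tau|\le1/4$ and $0$ for $|\tau|\ge1/2$. Set

$$f_\beta(x,t)=-1+\sum_{j=1}^d\chi(t-je_1)\big(1-\varphi_j(x,t-je_1)\big).$$

The point with $U=V=0$ is feasible. Its active indices are $t_j=(j,0,\beta_j)$, and there $-f_\beta\ge\frac14\min_j|t-t_j|^2$. At $t_j$, the function $-f_\beta(x,\cdot)$ has

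$$\text{value }\ U_{j-1}-(1-2\Lambda\beta_j)V_{j-1}\qquad\text{and gradient }\ (U_j,\ V_j,\ 2\Lambda V_{j-1}).$$

By induction on $j$, each $t_j$ is immobile and $U_j=V_j=0$ on $X$. The same formulas show that $A_k=\{t_1,\dots,t_k\}$. So the depth is $d$, and all orders equal one.

In the variables $(U_j,V_j)$, the nonzero members of $\mathcal R_d$ split into blocks with rows $\pm(1,0)$, $\pm(0,1)$, $\pm(0,2\Lambda)$ and $(1,-\theta)$, where $3/4\le\theta\le1$. Independent rows in a block have smallest singular value bounded below by an absolute constant. Passing to the variable $z$ appends one column, which cannot decrease this value. The other quantities in the definition of $\kappa$ are at most an absolute multiple of $\Lambda$. Hence $\kappa=C_1\Lambda$ is a condition number, with $C_1$ absolute.

Direct expansion shows that $\varphi_j$ differs from its value at $\beta=0$ by $\beta_j^2$ for $j\ge2$, and by $\beta^2-2\beta\tau_3$ for $j=1$. Also, $\beta_j^2\le\beta$. Take $\delta\le\Lambda^{-2d}$ and $\beta=c_1\delta$, with a small absolute constant $c_1>0$. Then the exact data of $f_0$ satisfy (11) for $f_\beta$ as well, while $t_d$ moves by $c_1\Lambda^{d-1}\delta$. If $\Lambda\ge C_1$, every method therefore has error at least

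$$\tfrac12c_1\,\kappa^{(d-1)/2}\,\delta$$

on one of these two problems.

The same example shows why the active indices of a nearly feasible point are inadequate. The construction follows the chain example of Sturm (2000). Take $\beta=0$, $x_j'=0$, and $x_j=\frac83(\frac38\delta)^{2^{-j}}$. Then $\min_\tau\varphi_j=U_{j-1}-\frac38x_j^2$, attained at $\tau=-\frac14x_j(3,1,-2)$. For small $\delta$, this point violates the constraints by at most $\delta$. Yet its active index near $t_d$ is at a distance of order $\delta^{2^{-d}}$ from $T^*$.

**Example 5.2** (condition (3) cannot be omitted). Let $\phi$ be a smooth nonnegative convex function whose zero set is $(-\infty,0]$. For a sequence $b=(b_i)$ with $0\le b_i\to0$, put

$$\phi_b(x)=\sum_{i\ge1}2^{-i}b_i\,\phi(x-1/i),\qquad f_b(x,t)=(1-t)\phi_b(x)-tx-t(1-t),\qquad T=[0,1].$$

Here $X=\{x\ge0:\phi_b(x)=0\}$. If $b$ has finite support, then $T^*=\{0\}$. Otherwise, $X=\{0\}$ and $T^*=\{0,1\}$. In both cases, all orders are zero and (2) holds.

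These sequences form a complete metric space in the supremum norm, and both types are dense in it. For suitable fixed constants $\gamma_k$, the exact data of $f_{b'}$ are $\delta$-data for $f_b$ whenever $\|b-b'\|_\infty\le\delta$.

Suppose that some method finds $|T^*|$ for every $b$, once $\delta$ is small enough. Let $S_k$ be the set of $b$ for which it succeeds for all $\delta\le1/k$ and all $\delta$-data. By Baire's theorem, for some $k$ the members of $S_k$ of one type are dense in a ball.

Take $b'$ of the other type in this ball, with $b'\in S_{k'}$. Put $\delta=1/\max\{k,k'\}$, and choose $b\in S_k$ of the first type within $\delta$ of $b'$. The method must give two different answers on the same data, which is impossible.

## 6. Conclusions

For smooth convex SIP problems of finite type with bounded polyhedral index sets, the immobile indices can be determined without a known feasible solution, without exact data, and without the restriction to orders at most one. For sufficiently small noise, their number and their orders along the extremal rays are found exactly, and their positions with an error of the optimal order $\delta$. For affine constraints with orders at most one, first derivatives with $O((d+1)\log\kappa)$ correct digits suffice for exact identification of the number and the orders.

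The results have the following limits:

- the algorithms do not certify that a given $\delta$ is small enough;
- no polynomial running time is claimed, since both algorithms use nets and RIID also uses exhaustive search;
- some smooth convex problems admitted by DIIPS are not of finite type, and Example 5.2 shows that no method based on inexact data can cover all of them;
- infinite sets of immobile indices are not treated.
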